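# Limits on shrinking the confidence parameter for finding probably best systems

Claude

*Autonomous unpublished manuscript*

---

Many indifference-zone algorithms, including the TSSD algorithm of Osogami [2009], take $n_0$ samples from each of $k$ independent normal systems with unknown variances. They then bound each total sample size by $h^2/\delta^2$ times the sample variance. We determine how small such bounds can be, for a fixed error probability below $1/2$, however the samples are used. As $k$ and $n_0$ grow, the least valid $h^2$ is asymptotic to $(n_0-1)(k^{2/(n_0-1)}-1)$. If in addition $n_0=o(\log k)$, no algorithm can asymptotically improve on the $h$ of TSSD. For fixed $n_0$ and large $k$, letting the bounds depend on all first-stage data except the sample means lowers the effective $h^2$ from order $k^{2/(n_0-1)}$ to order $k^{2/(n_0+1)}$, and no further. We also show that TSSD itself has no room for a smaller $h$. For every $k\ge2$, all sufficiently small error probabilities, and all sufficiently large $n_0$, it violates its stated guarantee on an instance with unequal variances.

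Categories and Subject Descriptors: I.6.1 [Simulation and Modeling]: Simulation Theory

General Terms: Theory

Additional Key Words and Phrases: Ranking and selection, lower bound, two-stage, unknown variances, sorting

---

## 1. INTRODUCTION

Choosing a system configuration by simulation requires deciding how long to simulate each candidate. The right length depends on variances that are rarely known in advance. A common remedy is to run a short first stage and then fix an upper bound on the number of samples from each configuration. The bounds tell the experimenter how much simulation time to reserve. In algorithms that can stop early, they also set the size of the continuation region.

Our goal is to find how small these upper bounds can be. We use the usual model of ranking and selection, with independent normal samples whose means and variances are unknown. With probability at least $1-\alpha$, the selected configuration must have a mean within $\delta$ of the largest of the $k$ means.

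Following Stein [1945], Dudewicz and Dalal [1975] and Rinott [1978] make each sample size proportional to the variance estimated from $n_0$ initial samples. The factor is $h^2/\delta^2$, where $h$ is called the confidence parameter. Nelson et al. [2001] add a screening step, and Boesel et al. [2003] sort the configurations by their first-stage means. Kim and Nelson [2001] (KN) and Hong and Nelson [2005] (HN) keep upper bounds of a similar form but make decisions sequentially. Osogami [2009] uses a formula of Anderson [1960] in a two-stage sequential-decision (TSSD) algorithm. Its $h$ is 14–18% below those of KN and HN when $k=n_0=10$, and he attributes its savings to this reduction. He also notes that Stein's argument requires the bounds not to depend on the first-stage means.

The work closest to ours is that of Jacobovic and Zuk [2017] and Jacobovic [2018]. They analyze the constants of Dudewicz and Dalal and of Rinott, which grow like $k^{1/(n_0-1)}$ for fixed $n_0$. Their results concern those two algorithms and do not say whether a better second stage would permit smaller bounds. Other algorithms use an expected number of samples that is linear in $k$, without committing to bounds of this form [Jin et al. 2021; Zhong and Hong 2022].

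The primary contribution of this paper is a pair of lower bounds that hold for every second stage. The first gives the asymptotically smallest $h$, including the constant factor, as $k$ and $n_0$ grow. In this limit the $h$ of KN and HN can be reduced by $1-1/\sqrt2\approx29\%$ and no more. The second gives, for fixed $n_0$ and up to constant factors, the minimax cost of all bounds that obey Stein's requirement. We match it with an algorithm, and we show that it fails once the requirement is dropped.

A secondary contribution is a counterexample to Theorem 2.1 of [Osogami 2009], which states that TSSD errs with probability at most $\alpha$. With unequal variances and large $n_0$, the sorting step can push the error probability above $\alpha$, even for $k=2$.

Section 2 states the lower bounds and describes the algorithms. Section 3 gives the consequences for TSSD and states the counterexample. Appendix A proves the results on upper bounds, Appendix B constructs the counterexample, and Appendix C contains the remaining proofs.

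## 2. THE LOWER BOUNDS AND THEIR TIGHTNESS

The samples $X_{i,1},X_{i,2},\dots$ from configuration $\pi_i$ are $N(\mu_i,\sigma_i^2)$, and all samples are independent. Let $\pi_b$ have the largest mean, and let $\mathcal B=\{\pi_i:\mu_i>\mu_b-\delta\}$. A possibly randomized algorithm is *valid* if it selects a member of $\mathcal B$ with probability at least $1-\alpha$ for all means and all positive variances. Throughout, $0<\alpha<1/2$, and we choose units so that $\delta=1$.

Stage 1 takes $n_0\ge2$ samples from each $\pi_i$, with sample mean $\bar X_i$ and sample variance $S_i^2$. The algorithm then announces integers $N_i\ge n_0$. In Stage 2 it may sample, switch, stop, and select in any way, provided that it takes at most $N_i$ samples in total from $\pi_i$. TSSD uses

$$N_i=\max\{n_0,\lceil h^2S_i^2\rceil\}.\tag{1}$$

Let $\nu=n_0-1$, and let $h^*$ be the infimum of those $h>0$ for which some valid algorithm obeys (1).

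**THEOREM 2.1.** *Fix $\alpha$. As $k\to\infty$ and $n_0\to\infty$, at any relative speed,*

$$(h^*)^2=(1+o(1))\,\nu\,(k^{2/\nu}-1).$$

We next allow bounds of other forms. In both classes below, the bounds may also use random numbers that are independent of the samples.

- The bounds are *local* if each $N_i$ depends only on the Stage 1 samples of $\pi_i$.
- The bounds are *mean-free* if they depend only on the Stage 1 residuals $X_{j,r}-\bar X_j$ of all configurations.

The second condition is Stein's requirement. The bounds of KN and HN are mean-free, and (1) is in both classes.

Let $T=\sum_i\sigma_i^2$. The *budget* of an algorithm on an instance is $\mathbf E\sum_i(N_i-n_0)$. Its *rate* is the supremum, over all instances, of the budget divided by $T$. The bounds (1) have rate $h^2$, so the rate extends the squared confidence parameter to arbitrary bounds.

Let $M_{\rm loc}(k,T)$ and $M_{\rm mf}(k,T)$ be the infimum, over valid algorithms in the respective class, of the worst budget on instances with total variance at most $T$. Define

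$$\Psi(k,T,x)=\min\left\{Tx^{2/\nu},\ \frac{k\log x}{\log(1+k/T)}\right\}.$$

**THEOREM 2.2.** *Fix $n_0$ and $\alpha$. For all sufficiently large $k$ and $T$,*

$$M_{\rm loc}(k,T)=\Theta\big(\Psi(k,T,k)\big),\qquad M_{\rm mf}(k,T)=\Theta\big(\Psi(k,T,\min\{k,T\})\big).$$

*As $k\to\infty$, the least rate of a valid algorithm is $\Theta(k^{2/(n_0-1)})$ with local bounds and $\Theta(k^{2/(n_0+1)})$ with mean-free bounds. The constants depend only on $n_0$ and $\alpha$. In each class, one algorithm that does not know $T$ attains these orders.*

### 2.1 Configurations that imitate the best

A poor configuration with high variance occasionally produces samples that are large and close together. It then looks like a good configuration with low variance. When there are many poor configurations, the best one must be sampled long enough to be distinguished from such imitations, even if its own variance is small.

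**LEMMA 2.3.** *Let $v>0$, let $n\ge2$ be an integer, and let $J$ be a set of $m$ indices. Suppose that $I=\frac{n-1}{2}\log(1+1/v)$ satisfies*

$$I+34\left(1+\sqrt{\min\{n,I\}}\right)\le\log m.\tag{2}$$

*Give the configurations outside $J$ any fixed variances and nonpositive means. For $j\in J$, let $P_j$ be the law under which $\pi_j$ has variance $v$ and a mean drawn uniformly from $[1,1+1/n]$, while the other configurations in $J$ are $N(0,1+v)$. Then every valid algorithm satisfies*

$$\frac1m\sum_{j\in J}P_j(\text{more than } n \text{ samples are taken from }\pi_j)\ge\frac14.$$

The proof, in Appendix C, is a change of measure in the tradition of Mannor and Tsitsiklis [2004]. Simchowitz et al. [2017] show, for known variances, that the best configuration must receive a number of samples that grows with $\log k$. The quantity $\frac12\log(1+1/v)$ is the usual divergence when variances are unknown (see [Jourdan et al. 2023]). Our lemma controls the error uniformly down to $n=2$, which is needed to obtain the exact exponents.

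The lemma concerns only the best configuration. Mean-free bounds, however, must treat all configurations of the same variance alike. About $T$ noisy configurations therefore force additional samples for a constant fraction of all configurations with variance near $T^{-2/\nu}$. Balancing $kT^{-2/\nu}$ against $T$ gives the exponent $2/(n_0+1)$.

### 2.2 The algorithms

Let $\beta=\alpha/5$, $A=e\beta^{-2/\nu}$, and $\hat T=\sum_iS_i^2$. Choose $\kappa>0$ so small that

$$(e\kappa/v)^{\nu/2}e^{-n_0/(32v)}\le\beta\min\{1,v\}\quad\text{for all }v>0.\tag{3}$$

Given $x\ge2$, to *check $\pi_i$ at level $u$* is to take

$$n(u)=28+\left\lceil\frac{4\log(x/\beta)}{\log(1+\beta/(16u))}\right\rceil$$

new samples from it. Their mean is the *estimate* for $\pi_i$, and $\pi_i$ is *accepted* if their sample variance is at most $u/\beta$. Each algorithm below selects the accepted configuration with the largest estimate, or any configuration if none is accepted. Like TSSD, each simulates a configuration in at most two uninterrupted runs.

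**LOCAL** sets $x=2+k$. If $S_i^2\le\kappa x^{-2/\nu}$, it accepts $\pi_i$ with estimate $\bar X_i$ and takes no more samples from it. Otherwise it checks $\pi_i$ at level $AS_i^2$.

**POOLED** does the same with $x=2+\min\{k,A\hat T\}$. Its bounds are mean-free.

These two algorithms attain Theorem 2.2. A third shows that the restrictions in that theorem are needed. It is a form of screening [Nelson et al. 2001], in which the sorted order helps to determine the bounds.

**SORTED** sets $x=2+k$ and $\gamma=\beta/(8A)$. If $\hat T\le\gamma$, it stops and selects the largest $\bar X_i$. Otherwise it checks every $\pi_i$ that has $S_i^2>\gamma$ or is among the $\lceil2\hat T/\gamma\rceil$ configurations with the largest $\bar X_i$. It uses the level $A\max\{S_i^2,\gamma\}$.

**PROPOSITION 2.4.** *For fixed $n_0$ and $\alpha$, SORTED is valid and has rate $O(\log k)$.*

The polynomial gaps between these rates arise when most variances are small, so that Stage 2 costs no more, in order, than Stage 1. A smaller but unbounded gap remains when Stage 1 is counted. For example, at $T=k/\log k$, mean-free bounds must sum to order $k\log k/\log\log k$ in the worst case, whereas those of SORTED sum to $O(k)$ in expectation.

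## 3. CONSEQUENCES FOR TSSD

TSSD processes the configurations in decreasing order of $\bar X_i$. The first is sampled up to its bound (1) and becomes the provisional best, and its sample mean becomes the benchmark $\bar X'$. Each later $\pi_i$ is sampled until the first $r\ge n_0$ with

$$\Big|\sum_{\ell=1}^r(X_{i,\ell}-\bar X')\Big|>\tfrac12\max\{0,h^2S_i^2-r\}.$$

If the sum is negative, $\pi_i$ is dropped. Otherwise $\pi_i$ becomes the provisional best and is sampled up to $N_i$. The benchmark is then raised to its sample mean if that is larger. The last provisional best is selected. Starting the comparisons at $r=n_0+1$ would not affect our results.

The parameter $h^{\rm TSSD}$ is the smallest $h\ge0$ with $\eta(h)\le\alpha/(k-1)$, where

$$\eta(h)=\mathbf E\left[\frac{1}{1+\exp\big(\sqrt{\tau_1(1+\tau_1/\tau_2)}\,Z+\tau_1\big)}\right],\qquad\tau_j=\frac{h^2Q_j}{\nu}.\tag{4}$$

Here $Z\sim N(0,1)$ and $Q_1,Q_2\sim\chi^2_\nu$ are independent.

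### 3.1 The confidence parameter

Let $h^{\rm KN}$ and $h^{\rm HN}$ be normalized as in Equations (9)–(10) of [Osogami 2009].

**PROPOSITION 3.1.** *Fix $\alpha$ and let $k,n_0\to\infty$. Then $h^{\rm KN}/h^*$ and $h^{\rm HN}/h^*$ tend to $\sqrt2$, and $h^{\rm TSSD}\le(\sqrt2+o(1))h^*$. If also $n_0=o(\log k)$, then $h^{\rm TSSD}\le(1+o(1))h^*$. For fixed $n_0$, we have $(h^{\rm TSSD})^2=O(k^{2/\nu})$.*

Thus, when $n_0$ grows slowly with $k$, TSSD already makes the whole reduction that (1) permits. No other continuation region, selection rule, or number of configuration changes can lower $h$ by a further fixed percentage.

### 3.2 Sorting and the probability of correct selection

**THEOREM 3.2.** *Let $k=2$ and $0<\alpha<1/2$, or let $k\ge3$ and let $\alpha$ be sufficiently small, depending on $k$. For every sufficiently large $n_0$, there are variances for which TSSD errs with probability greater than $\alpha$ when $\mu_b=1$ and all other means are $0$.*

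In the example, the poor configurations have a smaller variance than the best one. They are therefore more likely to be outside the continuation region before the first comparison is made. In the Brownian limit, sorting would have exactly no effect on a pairwise error if such early exits could be ignored. The early exits leave a positive remainder.

The step that fails in [Osogami 2009] is Equation (23) of Appendix A.2. Its right-hand side is the error probability for the pair with the two variances exchanged. That argument therefore bounds only the average of two error probabilities, which suffices when the variances are equal. The excess that we prove is very small, and it does not contradict the experiments in that paper.

## 4. CONCLUSION

We have determined the asymptotically smallest confidence parameter for bounds of the form (1), and the order of the minimax budget for local and for mean-free bounds. Without further restrictions on the instances, the confidence parameter of TSSD must be raised rather than lowered. For many configurations and a fixed first stage, more than a constant-factor reduction in the rate requires bounds that compare the configurations with one another.

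These results concern the announced bounds. The bounds equal the sample sizes in classical two-stage algorithms, but an algorithm that stops early may use far fewer samples. The results are also asymptotic. We have not tuned the constants in Section 2.2, and we make no claim about the performance of those algorithms for small $k$.

---

## A. PROOFS OF THEOREMS 2.1 AND 2.2

We write $V_i=S_i^2/\sigma_i^2$. This variable has the law of $\chi^2_\nu/\nu$ and is independent of $\bar X_i$.

### A.1 The smallest confidence parameter

Let $g(\ell)=\sqrt{\nu(e^{2\ell/\nu}-1)}$. We must show that $h^*\sim g(\log k)$. Observe that

$$\frac{g(\ell+a)^2}{g(\ell)^2}=1+\frac{e^{2a/\nu}-1}{1-e^{-2\ell/\nu}}\to1\quad\text{if }|a|=o(\min\{\ell,\nu\}).\tag{5}$$

The upper bound is Stein's argument combined with a union bound. Take all $N_i$ samples and select the largest mean. Given $S_i$, that mean is $N(\mu_i,\sigma_i^2/N_i)$. It therefore deviates from $\mu_i$ by at least $g(\ell)/h$ in a specified direction with probability at most

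$$\mathbf Ee^{-g(\ell)^2V_i/2}=(1+g(\ell)^2/\nu)^{-\nu/2}=e^{-\ell}.$$

Apply this to upward deviations of every configuration and to the downward deviation of $\pi_b$. It follows that $h=g(\log(2k/\alpha))+g(\log(2/\alpha))$ is valid. The second term stays bounded, while $g(\log k)^2\ge2\log k$. By (5), $h\sim g(\log k)$.

For the lower bound, suppose that a valid algorithm obeys (1). Let $q=1+4/\sqrt\nu$ and $v=n_0/(qh^2)$. If $\sigma_j^2=v$, Chebyshev's inequality gives

$$\Pr(N_j>n_0)=\Pr(V_j>q)\le1/8.$$

The conclusion of Lemma 2.3 thus fails for $n=n_0$ and $m=k$, so (2) fails as well. Hence

$$I=\frac\nu2\log\Big(1+\frac{qh^2}{n_0}\Big)\ge\log k-34\Big(1+\sqrt{\min\{n_0,\log k\}}\Big).$$

Since $qh^2\ge g(I)^2$, (5) gives $h\ge(1-o(1))g(\log k)$. This proves Theorem 2.1. $\square$

### A.2 Lower bounds on the budget

In the rest of this appendix, constants depend only on $n_0$ and $\alpha$. Let

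$$\psi(v)=\frac1{\log(1+1/v)}=\int_0^1(1+v)^tv^{1-t}\,dt.$$

The integral shows that $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(v)\le1+v$. In particular, $\psi(v)/v$ is nonincreasing.

We may assume that the algorithm first relabels the configurations uniformly at random. This preserves validity and both classes, and it increases neither the worst budget nor the rate.

Let $x=k$ for local bounds and $x=\min\{k,T\}$ for mean-free bounds. For a large constant $\Gamma$, put

$$m=\lfloor x/4\rfloor,\qquad v=\max\{T/k,\ \Gamma x^{-2/\nu}\},\qquad \ell=\lfloor T/(4v)\rfloor,$$

$$n=\max\{n_0,\ 1+\lfloor\psi(v)\log m\rfloor\}.$$

For large $k$ and $T$, we have $\Gamma x^{-2/\nu}\le1$. Then $v\le T/\min\{k,T\}$ and $T/(8v)\le\ell\le k/4$.

We verify (2). If $n>n_0$, then $I\le\frac12\log m$, which suffices for large $m$. If $n=n_0$, then $I\le\log x-\frac\nu2\log(\Gamma/2)$, which suffices for large $\Gamma$. Lemma 2.3 and the random relabeling now give $P_j(N_j>n)\ge1/4$ for each $j\in J$.

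*Mean-free bounds.* Outside $J$, give $\ell$ configurations variance $v$ and the rest variance $T/(4k)$, all with mean $0$. The total variance is at most $m(1+v)+\ell v+T/4\le T$. The law of the residuals does not depend on the means. By the relabeling, each of the $\ell$ configurations therefore has a bound with the same law as $N_j$.

*Local bounds.* For some $\theta\in[1,1+1/n]$, a configuration with law $N(\theta,v)$ has a bound exceeding $n$ with probability at least $1/4$. This holds whatever the other configurations are. Give $\ell$ configurations this law and the rest variance $T/(4k)$.

In either case, an instance with total variance at most $T$ has budget at least

$$\frac\ell4(n+1-n_0)\ge\frac{T}{32v}\max\Big\{1,\ \frac{\psi(v)\log m}{n_0}\Big\},$$

where we used $n+1-n_0\ge n/n_0$. If $v=T/k$, this is $\Omega(k\psi(T/k)\log x)$. Otherwise it is $\Omega(Tx^{2/\nu})$. Both are $\Omega(\Psi(k,T,x))$.

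### A.3 Validity and budgets of LOCAL and POOLED

Let $x_0=2+\min\{k,T\}$, so that $\sum_i\min\{1,\sigma_i^2\}\le x_0$. Call an estimate *inaccurate* if it differs from the true mean by at least $1/4$. Each of the following five events has probability at most $\beta$.

1. $x<x_0$. This follows from Lemma C.1.
2. $x\ge x_0$, and a checked configuration is accepted with an inaccurate estimate. Condition on Stage 1 and sum the bound of Lemma C.2.
3. $x\ge x_0$, and an unchecked configuration has an inaccurate estimate. For $\pi_i$, this requires the independent events $S_i^2\le\kappa x_0^{-2/\nu}$ and $|\bar X_i-\mu_i|\ge1/4$. By Lemma C.1 and (3), their joint probability is at most $\beta\min\{1,\sigma_i^2\}/x_0$.
4. $AS_b^2<\sigma_b^2$. This follows from Lemma C.1.
5. $AS_b^2\ge\sigma_b^2$, and $\pi_b$ is not accepted. This follows from Lemma C.2.

Outside these events, $\pi_b$ is accepted and no accepted estimate is inaccurate. The selection is then in $\mathcal B$, so both algorithms are valid.

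For the budget, let $s_0=\kappa x^{-2/\nu}$. For $x\ge2$, the product $\psi(s_0)\log x$ lies between two positive constants. Hence, for $s>s_0$,

$$n(As)=O(\psi(s)\log x)\quad\text{and}\quad\psi(s)\log x\le\frac{s}{s_0}\psi(s_0)\log x=O(sx^{2/\nu}).$$

Summing over the checked configurations and using concavity gives

$$\sum_i(N_i-n_0)=O(\Psi(k,\hat T,x)).$$

For LOCAL, Jensen's inequality bounds the budget by $O(\Psi(k,T,2+k))$.

For POOLED, let $r=A\max\{1,\hat T/T\}$. Then $\hat T\le rT$, $x\le rx_0$, and $\log x\le r^2\log x_0$. Therefore $\Psi(k,\hat T,x)\le r^3\Psi(k,T,x_0)$. By convexity, $\mathbf E(\hat T/T)^3\le\mathbf EV_1^3$, so the budget is $O(\Psi(k,T,x_0))$.

Both budget bounds hold for all $T>0$, and they match Section A.2 for large $k$ and $T$.

### A.4 The rates

LOCAL has rate $O(k^{2/\nu})$ by Section A.3. For the converse, apply the local argument of Section A.2 with $v=\Gamma k^{-2/\nu}$ and $n=n_0$, and give all $k$ configurations the law $N(\theta,v)$. The budget is at least $k/4$, so the rate is at least $1/(4v)$.

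For mean-free bounds, let $T_*=k^{\nu/(\nu+2)}$. Since $\Psi(k,T_*,T_*)=\Theta(k)$, every valid algorithm has rate $\Omega(k/T_*)$.

For POOLED and $T\le T_*$, the ratio of the budget to $T$ is $O((2+T_*)^{2/\nu})=O(k/T_*)$. For $T>T_*$, the ratio is

$$O\left(\frac{(k/T)\log k}{\log(1+k/T)}\right)=O(k/T_*),$$

because $y/\log(1+y)$ is increasing. Finally, $k/T_*=k^{2/(n_0+1)}$. This proves Theorem 2.2. $\square$

## B. PROOF OF THEOREM 3.2

We first analyze a Brownian version of TSSD and then pass to finite $n_0$.

### B.1 The Brownian version

Fix $h>0$ and $t_i\in(0,1)$. Let the $B_i$ be independent Brownian motions with drifts $\mu_i$ and variance $h^{-2}$ per unit time, and let $Y_i=B_i(1)$. The configurations are sorted by $B_i(t_i)/t_i$, and $Y_i$ serves as the full sample mean. The comparison of $\pi_i$ with a benchmark $y$ ends at the first $s\ge t_i$ with $|B_i(s)-sy|\ge(1-s)/2$.

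We use the classical time change of the Brownian bridge, which also underlies Anderson's formula:

$$u=\frac{s}{h^2(1-s)},\qquad\xi_i(u)=\frac{B_i(s)-sY_i}{1-s}.$$

Then $\xi_i$ is a standard Brownian motion independent of $Y_i$. Let $u_i$ correspond to $t_i$. The Stage 1 mean becomes $Y_i+\xi_i(u_i)/(h^2u_i)$. Configuration $\pi_i$ wins against $y$ if the process

$$\xi_i(u)+h^2(Y_i-y)u,\qquad u\ge u_i,\tag{6}$$

is first outside $(-1/2,1/2)$ on the upper side.

Take $\mu_b=1$ and $u_b=\varepsilon$. For every $w\ne b$, take $\mu_w=0$ and $u_w=2\varepsilon$. Let $E_w$ be the event that $\pi_w$ is selected when the algorithm is run on $\pi_b$ and $\pi_w$ alone. Let $\eta_\infty(h)$ denote (4) with $\tau_1=\tau_2=h^2$.

### B.2 Two configurations

We prove that for every $h_0>0$ there are $\varepsilon,\zeta>0$ such that

$$\Pr(E_w)\ge(1+\zeta)\,\eta_\infty(h)\quad\text{for all }h\ge h_0.\tag{7}$$

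The variable $z=h^2(Y_w-Y_b)$ is $N(-h^2,2h^2)$. Its density is

$$c_h\,e^{-z/2-z^2/(4h^2)},\qquad c_h=\frac{e^{-h^2/4}}{2h\sqrt\pi}.$$

Consequently,

$$\eta_\infty(h)=\mathbf E\frac1{1+e^{-z}}=c_h\int\frac{e^{-z^2/(4h^2)}}{2\cosh(z/2)}\,dz\le\pi c_h,\tag{8}$$

and $\eta_\infty(h)\sim\pi c_h$ as $h\to\infty$. Define

$$D_w=\xi_w(2\varepsilon)+2\varepsilon z,\qquad D_b=-\xi_b(\varepsilon)+\varepsilon z,$$

$$\Delta=\frac{D_w}{2\varepsilon}+\frac{D_b}{\varepsilon}-z=\frac{D_w}{2\varepsilon}-\frac{\xi_b(\varepsilon)}{\varepsilon}.$$

The variable $\Delta$ is $h^2$ times the difference between the Stage 1 means of $\pi_w$ and $\pi_b$. Thus $\pi_b$ comes first exactly when $\Delta<0$.

A Brownian motion with drift $z\ne0$, started at $y\in[-1/2,1/2]$, leaves this interval at the top with probability

$$f(y)=\frac{e^z-e^{-2zy}}{e^z-e^{-z}}.$$

Use this formula for all real $y$, and let $\bar f$ be $f$ truncated to $[0,1]$. The function $f$ is increasing. By (6) and the Markov property,

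$$\Pr(E_w\mid z)=\mathbf E\big[\bar f(D_w)1_{\Delta<0}+\bar f(D_b)1_{\Delta>0}\mid z\big].\tag{9}$$

Given $z$, both $e^{-2zD_w}$ and $e^{-2zD_b}$ have mean one. Tilting the conditional law by either of them changes the mean of the normal variable $\Delta$ from $z$ to $-z$ and keeps its variance. Hence

$$\mathbf E\big[e^{-2zD_w}1_{\Delta<0}+e^{-2zD_b}1_{\Delta>0}\mid z\big]=1.$$

It follows that (9), with $f$ in place of $\bar f$, equals $(e^z-1)/(e^z-e^{-z})=1/(1+e^{-z})$. Since $\bar f=f+(-f)_+-(f-1)_+$, we obtain

$$\begin{aligned}\Pr(E_w)-\eta_\infty(h)\ \ge\ &\mathbf E[(-f(D_w))_+1_{\Delta<0}]\\&-\mathbf E[(f(D_w)-1)_+1_{\Delta<0}]-\mathbf E[(f(D_b)-1)_+].\end{aligned}\tag{10}$$

In the second term, $D_w>1/2$ and $\Delta<0$ imply $\xi_b(\varepsilon)>1/4$. This last event is independent of $(z,D_w)$ and has probability at most $e^{-1/(32\varepsilon)}$. For $\varepsilon\le0.01$, Lemma C.3 therefore bounds the two subtracted terms together by

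$$88c_h\big(e^{-1/(16\varepsilon)-1/(32\varepsilon)}+e^{-1/(8\varepsilon)}\big)\le176\,c_h\,e^{-3/(32\varepsilon)}.$$

For the first term, consider the independent events

$$|z|\le1,\qquad\xi_b(\varepsilon)\ge0,\qquad\xi_w(2\varepsilon)\le-0.55.$$

Together they give $D_w\le-0.53$ and $\Delta<0$, and $-f(D_w)$ is then at least a positive absolute constant. The first event has probability at least $2c_he^{-1/2-1/(4h_0^2)}$, and the second has probability $1/2$. The third has probability at least $e^{-0.08/\varepsilon}$ for small $\varepsilon$, because $0.55^2/4<0.08$.

Since $0.08<3/32$, we can fix $\varepsilon$, depending only on $h_0$, so that (10) is at least a positive constant times $c_h$. Together with (8), this proves (7).

### B.3 More than two configurations

Fix $k\ge3$, take $\varepsilon$ and $\zeta$ for $h_0=1$, and let $h\to\infty$. The process (6) decreases with $y$. There is thus a threshold $U_i$ such that $\pi_i$ wins against $y<U_i$ and loses against $y>U_i$.

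The variable $R_i=|U_i-Y_i|$ depends only on $\xi_i$. A standard Brownian motion with drift $-h^2y<0$ ever reaches $1/2$ with probability $e^{-h^2y}$. Hence $\Pr(R_i>y)\le2e^{-h^2y}$, which gives $\mathbf Ee^{3h^2R_i/4}\le7$.

Let $R=R_w+R_b$ and $F_w=\{Y_b-2R\le1/4\}$. On $E_w$ we have $Y_w-Y_b+R\ge0$. Therefore

$$\Pr(E_w\cap F_w)\le\mathbf E\exp\Big(\frac{h^2}2(Y_w-Y_b+R)+\frac{h^2}8\big(\tfrac14-Y_b+2R\big)\Big)\le49e^{-35h^2/128}.$$

This is $o(\eta_\infty(h))$, since $35/128>1/4$.

On $E_w\setminus F_w$, all of $Y_w,U_w,Y_b,U_b$ exceed $1/4$. Independently, with probability $1-o(1)$, every other configuration has $Y_i<1/4$ and $U_i<1/4$. When both events occur, the earlier of $\pi_b$ and $\pi_w$ becomes the provisional best and sets the benchmark. No configuration outside this pair wins afterward, so $\pi_w$ is selected.

Summing over $w$, the error probability is at least $(k-1)(1+\zeta-o(1))\eta_\infty(h)$. For all sufficiently large $h$, it exceeds $(k-1)\eta_\infty(h)$.

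### B.4 Finite first stages

Fix $k$ and $\alpha$ as in the theorem, and suppose that its conclusion fails for infinitely many $n_0$. By (12) below, $h^{\rm TSSD}$ stays bounded as $n_0\to\infty$. Take a subsequence of these $n_0$ along which it converges to some $h$.

Since $\eta$ is continuous and $\eta(0)=1/2$, we have $\eta(h^{\rm TSSD})=\alpha/(k-1)$. Bounded convergence gives $(k-1)\eta_\infty(h)=\alpha$. Thus $h>0$, and $h$ is as large as we wish when $\alpha$ is small. Sections B.2 and B.3 provide $t_i$ for which the Brownian version errs with probability greater than $\alpha$.

Let $\lambda_i=n_0/t_i$, and define the samples by

$$X_{i,r}=\lambda_i\big(B_i(r/\lambda_i)-B_i((r-1)/\lambda_i)\big).$$

They are independent and $N(\mu_i,\lambda_i/h^2)$. The Stage 1 means are exactly $B_i(t_i)/t_i$. Also, $(h^{\rm TSSD})^2S_i^2/\lambda_i\to1$ in probability. Hence the full sample means converge to the $Y_i$. With $s=r/\lambda_i$, the boundaries divided by $\lambda_i$ converge uniformly to $\pm(1-s)_+/2$.

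Almost surely, the Stage 1 means are distinct, and so are the $Y_i$. Moreover, for all $i\ne j$, the path $B_i(s)-sY_j$ is almost surely off the boundary at $t_i$. If it is inside at that time, it first reaches the boundary at some $s<1$ and crosses it immediately.

Every benchmark is the full sample mean of some other configuration. All decisions of TSSD therefore agree with those of the Brownian version with probability tending to one. The error probability of TSSD eventually exceeds $\alpha$ along the subsequence, which is a contradiction. $\square$

## C. TECHNICAL LEMMAS AND PROOFS

We use the standard inequality $\Pr(|Z|\ge y)\le e^{-y^2/2}$ for $Z\sim N(0,1)$ and $y\ge0$.

**LEMMA C.1.** *If $a_i\ge0$ and $\sum_ia_i=1$, then $\Pr(\sum_ia_iV_i\le y)\le(ey)^{\nu/2}$ for $y>0$. In particular, $\Pr(A\hat T<T)\le\beta$ and $\Pr(AS_i^2<\sigma_i^2)\le\beta$.*

PROOF. With $\lambda=\nu/(2y)$, the probability is at most

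$$e^{\lambda y}\prod_i(1+2\lambda a_i/\nu)^{-\nu/2}\le e^{\nu/2}(1+1/y)^{-\nu/2}\le(ey)^{\nu/2}.\qquad\square$$

**LEMMA C.2.** *A check at level $u\ge\sigma_i^2$ accepts $\pi_i$ with probability at least $1-\beta$. A check at any level accepts $\pi_i$ with an inaccurate estimate with probability at most $\beta\min\{1,\sigma_i^2\}/x$.*

PROOF. The first claim is Markov's inequality. For the second, let $n=n(u)$. The event forces the squared Student statistic of the new samples to be at least $n\beta/(16u)$. Conditioning on their sample variance bounds its probability by

$$(1+\beta/(16u))^{-(n-1)/2}\le(\beta/x)^2.$$

The fourth moment of the estimate gives a second bound, $\min\{1,768\sigma_i^4/n^2\}\le\min\{1,\sigma_i^2\}^2$. Take the geometric mean of the two bounds. $\square$

**LEMMA C.3.** *Let $z$, $f$, and $c_h$ be as in Section B.2. If $D$ is $N(uz,u)$ given $z$, where $0<u\le1$, then $\mathbf E(f(D)-1)_+\le88c_he^{-1/(8u)}$.*

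PROOF. For $y>0$,

$$f(\tfrac12+y)-1=\frac z{\sinh z}\int_{1/2}^{1/2+y}e^{-2zt}\,dt.$$

Multiply this by the conditional density of $D$ at $1/2+y$ and by $c_he^{-z/2}$, which bounds the density of $z$. We have $z/\sinh z\le(1+2|z|)e^{-|z|}$, and $|y-2t|\le1+y$ in the range of integration. The product is therefore at most

$$\frac{c_h\,y(1+2|z|)}{\sqrt{2\pi u}}\exp\Big(-\frac u2\Big(|z|-\frac yu\Big)^2-\frac y{2u}-\frac1{8u}\Big).$$

Integrating over $z$ and then over $y$ gives at most

$$\frac{2c_h}ue^{-1/(8u)}\int_0^\infty y\Big(1+\frac2{\sqrt u}+\frac{2y}u\Big)e^{-y/(2u)}dy=c_h(72u+16\sqrt u)\,e^{-1/(8u)}.\qquad\square$$

**PROOF OF LEMMA 2.3.** Let $P_0$ make every configuration in $J$ have law $N(0,1+v)$. Let $\Lambda_j$ be the likelihood ratio of $P_j$ to $P_0$ for the first $n$ samples of $\pi_j$. Write $\bar X$ for the mean of these samples and $vQ$ for their residual sum of squares. Put $a=\min\{n,I\}$.

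Under $P_j$, we have $\bar X=\theta+\sqrt{v/n}\,Z$, where $\theta$ is the random mean, and $Q\sim\chi^2_{n-1}$. The residuals are independent of $\bar X$, and the density of $\bar X$ is at most $\min\{n,\sqrt{n/(2\pi v)}\}$. Factoring the likelihood into the mean and the residuals gives

$$\log\Lambda_j\le I+y+G,$$

where

$$y=\tfrac12\log\big(1+\min\{2\pi n,1/v\}\big),\qquad G=\frac{n\bar X^2-Q}{2(1+v)}.$$

We have $y\le\sqrt n$ and $y\le I/(n-1)$, so $y\le\sqrt{2a}$. Next,

$$n\bar X^2-Q=(n\theta^2-n+1)+2\theta\sqrt{nv}\,Z+vZ^2+(n-1-Q).$$

Since $1\le\theta\le1+1/n$,

$$\mathbf E|G|\le\frac{3.5+3\sqrt{nv}+v+\sqrt{2n}}{2(1+v)}\le2+2\sqrt{\frac n{1+v}}\le2+4\sqrt a.$$

The last step uses $n/(1+v)\le n\log(1+1/v)\le4I$. By Markov's inequality, $\log\Lambda_j\le I+16+34\sqrt a$ with probability at least $7/8$. Thus (2) gives $P_j(\Lambda_j>m/8)\le1/8$.

Let $F_j$ be the event that $\pi_j$ is selected after at most $n$ samples from it. This event does not depend on later samples of $\pi_j$, so

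$$P_j(F_j)\le\tfrac18+\tfrac m8P_0(F_j).$$

The $F_j$ are disjoint, so the average of $P_j(F_j)$ is at most $1/4$. Under $P_j$ we have $\mathcal B=\{\pi_j\}$, and a valid algorithm selects $\pi_j$ with probability at least $1/2$. The lemma follows. $\square$

**PROOF OF PROPOSITION 2.4.** When $\hat T>\gamma$, at most $4\hat T/\gamma$ configurations are checked. Since $n(u)=O((1+u)\log k)$, Stage 2 takes $O(\hat T\log k)$ samples. This gives the rate.

Call $\pi_i$ *noisy* if $\sigma_i^2>\beta/8$, and *deviant* if $|\bar X_i-\mu_i|\ge1/4$. It is deviant with probability at most $8\sigma_i^2$. By Lemma C.1 and Markov's inequality, the following hold together with probability at least $1-3\beta$:

- $A\hat T\ge T$.
- Fewer than $8T/\beta$ configurations are deviant.
- If $\pi_b$ is noisy, then $AS_b^2\ge\sigma_b^2$. Otherwise $\pi_b$ is not deviant.

On this event, fewer than $\hat T/\gamma$ configurations are deviant, and at most $\hat T/\gamma$ are noisy. If $\hat T\le\gamma$, none is deviant, and the selection is correct.

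If $\hat T>\gamma$, we claim that some $\pi_j$ with $\mu_j>\mu_b-1/2$ is checked at a level of at least $\sigma_j^2$. If $\pi_b$ is noisy or among the top $\lceil2\hat T/\gamma\rceil$, take $j=b$. Otherwise that top group contains a $\pi_j$ that is neither noisy nor deviant. It satisfies $\sigma_j^2\le A\gamma$ and

$$\mu_j>\bar X_j-\tfrac14\ge\bar X_b-\tfrac14>\mu_b-\tfrac12.$$

By Lemma C.2, with conditional probability at least $1-2\beta$, this $\pi_j$ is accepted and no accepted estimate is inaccurate. The selected mean then exceeds $\mu_j-1/2>\mu_b-1$. $\square$

**PROOF OF PROPOSITION 3.1.** In the notation of Section A.1,

$$h^{\rm KN}=\sqrt2\,g\Big(\log\frac{k-1}{2\alpha}\Big),\qquad h^{\rm HN}=\sqrt2\,g\Big(-\log\big(2-2(1-\alpha)^{1/(k-1)}\big)\Big).$$

Both arguments of $g$ are $\log k+O(1)$. The claims for KN and HN follow from (5) and Theorem 2.1.

For TSSD, apply $(1+e^y)^{-1}\le e^{-\theta y}$ in (4), with $\theta=\tau_2/(\tau_1+\tau_2)$, and integrate over $Z$. This gives

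$$\eta(h)\le\mathbf E\exp\Big(-\frac{\tau_1\tau_2}{2(\tau_1+\tau_2)}\Big).\tag{11}$$

Let $\rho=h^2/\nu$. The right-hand side is at most $\mathbf Ee^{-\min\{\tau_1,\tau_2\}/4}\le2(1+\rho/2)^{-\nu/2}$. Hence

$$h^{\rm TSSD}\le\sqrt2\,g(\log(2k/\alpha)).\tag{12}$$

This proves the bound with factor $\sqrt2$ and the claim for fixed $n_0$.

For the remaining claim, note that $Q_1/(Q_1+Q_2)$ has the ${\rm Beta}(\nu/2,\nu/2)$ law and is independent of $Q_1+Q_2\sim\chi^2_{2\nu}$. Writing $y=t(1-t)$ and $\mathrm B$ for the beta function, (11) becomes

$$\eta(h)\le\frac1{\mathrm B(\nu/2,\nu/2)}\int_0^1\Big(\frac{\sqrt y}{1+\rho y}\Big)^{\nu-1}\frac{dt}{\sqrt y\,(1+\rho y)}.$$

We use the three estimates

$$\frac{\sqrt y}{1+\rho y}\le\frac1{2\sqrt\rho},\qquad\int_0^1\frac{dt}{\sqrt y\,(1+\rho y)}=\frac\pi{\sqrt{1+\rho/4}},\qquad\mathrm B(\tfrac\nu2,\tfrac\nu2)\ge2^{1-\nu}\sqrt{2\pi/\nu}.$$

They give $\eta(h)\le\sqrt{2\pi\nu}\,\rho^{-\nu/2}$, and hence

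$$(h^{\rm TSSD})^2\le\nu\big(\sqrt{2\pi\nu}\,k/\alpha\big)^{2/\nu}=(1+o(1))\,\nu k^{2/\nu}.$$

If $n_0=o(\log k)$, then $k^{2/\nu}\to\infty$, and Theorem 2.1 completes the proof. $\square$
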